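# A Physarum Inspired Dynamic to Approximate Bounded-Width Hyperbolic Programs in Cube-Root Many Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models of the slime mold Physarum polycephalum solve linear programs through a sequence of least-squares problems, called update problems, and have been extended to semi-definite programs. We give a Physarum inspired dynamic for programs over an arbitrary pointed hyperbolicity cone. Suppose the hyperbolic polynomial has degree $d$, the cost is an interior point of the cone, and every feasible slack is at most $\beta$ times the cost. Then the dynamic finds feasible primal and dual solutions with relative gap $\epsilon$ using $\tilde O((d\beta/\epsilon)^{1/3}+\beta/\epsilon)$ update problems, whatever the number of variables and constraints. At constant $\beta$ and $\epsilon$, this improves the $\sqrt d$ bound of interior point methods to a cube root.

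We also prove that estimating the optimum requires $\Omega(\min\{(d\beta/\epsilon)^{1/3},\sqrt d\})$ update problems, even for randomized algorithms with arbitrary conductances. This lower bound allows the number of variables to be large. It assumes that the constraints are accessed only through update problems solved to a fixed, arbitrarily small, relative error.

## 1 Introduction

Physarum polycephalum is a slime mold whose network of tubes can find the shortest route through a maze [1]. The model of [2] treats the tubes as resistors that thicken with the current they carry. Its directed variant solves positive linear programs $\min\{c^Tx \mid Ax=b,\ x\ge0\}$ with $c>0$ [3, 4]. In discrete time it reads

$$x(t+1)=(1-h)\,x(t)+h\,q(t),$$

where $q(t)$ is the solution of $Aq=b$ with least energy for the conductances $x_i(t)/c_i$. Computing $q(t)$ is called the **update problem**.

Karrenbauer, Kamkari and Sharifi [5] carried this scheme over to positive semi-definite programs (SDPs), with the conductance $\frac12(C^{-1}\otimes X+X\otimes C^{-1})$. They asked how far such a dynamic can go, and suggested that a refined version could rival established solvers. Gao et al. [6] later proved convergence in continuous time for the conductance $X\otimes X$. We study both issues for a larger class of programs, measuring speed by the number of update problems.

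Let $\chi$ be a homogeneous polynomial of degree $d$ on a finite-dimensional real vector space $\mathcal V$. It is **hyperbolic** in direction $C$ if $\chi(C)>0$ and $t\mapsto\chi(tC-Z)$ has only real roots for every $Z$. The points $Z$ whose roots are all non-negative form a closed convex cone $K$, and $\chi$ is hyperbolic in every interior direction of $K$ [7]. We write $\succeq$ for the orders of both $K$ and its dual cone $K^*$. A **positive hyperbolic program** is a pair

$$\begin{aligned}&\min\{\langle X,C\rangle : \langle X,A_i\rangle=b_i\ \forall i\in[m],\ X\in K^*\}\\ &\ge\max\Big\{b^Tp : S=C-\sum_i p_iA_i\in K\Big\}=\mathrm{OPT}.\end{aligned}\tag{1}$$

Its **width** is at most $\beta$ if every feasible slack satisfies $S\preceq\beta C$.

The product of the coordinates gives positive linear programs, and the determinant gives the positive SDPs of [5]. Other examples include second-order cones and the cones of elementary symmetric polynomials [8, 9]. Their degree can be far smaller than their dimension. A recent preprint constructs a hyperbolicity cone that is not a slice of any semi-definite cone [10]. The general benchmark is the following.

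**Theorem 1.1.** [8, 11, 12] *For a program (1) of width at most $\beta$, the short-step interior point method with barrier $-\log\chi$ finds a feasible slack with relative error $\epsilon$ in $O(\sqrt d\log(d\beta/\epsilon))$ Newton steps.*

Each Newton step is an update problem. Cube-root bounds are known for maximum flow [13] and for $\ell_1$ and $\ell_\infty$ regression [14, 15, 16]. With $n$ rows, $\ell_\infty$ regression takes $\tilde O(n^{1/3}\epsilon^{-2/3})$ solves, and the method of Ene and Vladu [14] is itself related to slime mold dynamics. Bounds in terms of $m$, such as [16] and the recent $\tilde O(\sqrt m)$ bound for SDPs [17], are incomparable with ours. We know of no earlier bound below $\sqrt d$ for general hyperbolic programs, even at constant accuracy.

Several ingredients come from earlier work:

- Exponential smoothing of hyperbolic eigenvalues was used by Renegar [18]. Our outer loop is related to the exponential method of multipliers [19].
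- Our inner loop draws on accelerated proximal and ball-oracle methods [20, 15] and on momentum damping [21]. Doikov [22] also accelerates Newton's method with one solve per step.
- Lemma 3.2 is a form of generalized self-concordance [23], studied for matrix exponentials in [24].
- The lower bound uses a chain of hidden random directions, as in first-order lower bounds [25], and a splitting of the spectrum as in [26].

Section 2 defines the dynamic and states the results. Section 3 shows how to compute one of its steps through update problems. Sections 4 and 5 prove feasibility and convergence. Section 6 introduces an augmentation that bounds the width of any program. Section 7 assembles the solver and proves the lower bound.

## 2 Proposed Method

Let $\mathcal L=\operatorname{span}(A_1,\dots,A_m)$. We assume the following **Convergence Conditions**:

(CC.1) $K$ is pointed and $C$ lies in its interior.

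(CC.2) $b\ne0$, and some $B\in\mathcal V^*$ satisfies $\langle B,A_i\rangle=b_i$ for all $i$.

(CC.3) The width is at most a known number $\beta\ge2$.

Then $0<\mathrm{OPT}<\infty$. We call $Q\in\mathcal V^*$ **linearly feasible** if it agrees with $B$ on $\mathcal L$. For $S\in C+\mathcal L$, put

$$\operatorname{val}(S)=\langle B,C-S\rangle,\qquad \ell(S)=\mathrm{OPT}-\operatorname{val}(S).$$

If $S$ is feasible, so is $(\beta C-S)/(\beta-1)$. Hence

$$0\le\ell(S)\le\beta\,\mathrm{OPT}\quad\text{for every feasible }S.\tag{2}$$

A **conductance** is a symmetric positive definite map $G:\mathcal V\to\mathcal V^*$, with norm $|P|_G^2=\langle GP,P\rangle$. The **update problem** with conductance $G$ and demand $R\in\mathcal V^*$ is

$$\min\{\langle Q,G^{-1}Q\rangle : \langle Q,A_i\rangle=\langle R,A_i\rangle\ \forall i\}.\tag{3}$$

Its solution is $Q=GP$, where the potential $P$ is the $G$-orthogonal projection of $G^{-1}R$ onto $\mathcal L$. Finding $P$ means solving one linear system with matrix $\langle GA_i,A_j\rangle$. An **$\eta$-accurate answer** is any $\hat P\in\mathcal L$ with

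$$|\hat P-P|_G\le\eta\,|G^{-1}R|_G .$$

This tolerance depends on the choice of $B$. For inexact answers we therefore also use a number $\kappa\ge1$ such that $|\langle B,P\rangle|\le\kappa\,\mathrm{OPT}$ whenever $-C\preceq P\preceq C$.

**Theorem 2.1.** *Assume (CC.1) to (CC.3), let $0<\epsilon\le\frac12$, and put $\Gamma=d\beta/\epsilon$. There is a deterministic algorithm that solves*

$$O\big(\Gamma^{1/3}\log^4\Gamma+(\beta/\epsilon)\log^5\Gamma\big)$$

*update problems and has the following guarantees.*

*(i) With exact answers, it returns feasible solutions $X$ and $S$ of (1) with $\langle X,C\rangle\le(1+\epsilon)\operatorname{val}(S)$.*

*(ii) With $\eta$-accurate answers, where $\eta\le(\kappa\Gamma)^{-c}$ for an absolute constant $c$, it returns a feasible $S$ with $\mathrm{OPT}\le(1+\epsilon)\operatorname{val}(S)$.*

In the lower bound, the algorithm knows $\chi$, $C$ and $B$, and learns about $\mathcal L$ only through answers to update problems. It may choose any conductances and demands, adaptively and at random. All other computation is free.

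**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge4$, $\beta\ge2$, $0<\epsilon\le\frac1{16}$ and $\eta>0$, there are $\chi$, $C$ and $B$, with $\deg\chi\le d$, for which the following holds. Suppose a randomized algorithm finds a number $v$ with $v\le\mathrm{OPT}\le(1+\epsilon)v$ with probability at least $2/3$, for every $\mathcal L$ satisfying (CC.1) to (CC.3) and all $\eta$-accurate answers. Then it needs at least*

$$\big\lfloor c\min\{(d\beta/\epsilon)^{1/3},\sqrt d\}\big\rfloor$$

*update problems in the worst case. This holds already for instances with $\kappa=O(d)$.*

If $\beta/\epsilon\le\sqrt d$, then $\beta/\epsilon\le\Gamma^{1/3}\le\sqrt d$. In this range, for $\kappa=O(d)$ and small enough $\eta$, Theorems 2.1(ii) and 2.2 agree up to logarithmic factors. Beyond it, the lower bound has the order $\sqrt d$ of Theorem 1.1.

The dimension in Theorem 2.2 grows as $\eta$ decreases. The theorem does not cover exact answers, or $\chi=\det$ on $d\times d$ matrices. We work in real arithmetic and do not bound bit complexity.

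To describe the dynamic, fix

$$\Lambda=8+2\ln\Gamma,\quad h=\frac1{4\Lambda},\quad\delta=\frac{\epsilon h}{80},\quad H=\frac{2\Lambda\beta}{\delta},\quad\alpha=\frac1H,\quad\xi=\Gamma^{-c_0}.$$

Here $c_0$ is a large absolute constant, so that in particular $\xi\le\delta$.

The state consists of a primal point $X$, an interior slack $S$ and a scale $\mu>0$. The **generalized eigenvalues** $\lambda_i(Z)$ are the roots of $t\mapsto\chi(tS-Z)$. Thus the current slack takes over the role of the cost. Let $Z^*$ minimize

$$f(Z)=\frac{\ell(Z)}\mu+F(Z)+\frac\alpha2\sum_i\lambda_i(Z)^2,\qquad F(Z)=\sum_ie^{1-\lambda_i(Z)},\tag{4}$$

over $C+\mathcal L$, and define the **flow**

$$Q=-\mu\,\nabla\Big(F+\frac\alpha2\sum_i\lambda_i^2\Big)(Z^*).$$

The optimality condition for $Z^*$ says that $Q$ is linearly feasible. Let $Z\in C+\mathcal L$ satisfy $\sum_i\lambda_i(Z-Z^*)^2\le\xi^2$. One **epoch** of the dynamic is

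$$\begin{aligned}X(t+1)&=(1-h)X(t)+hQ,\\ S(t+1)&=(1-\delta)\big((1-h)S(t)+hZ\big)+\delta C,\\ \mu(t+1)&=(1-h/2)\,\mu(t).\end{aligned}\tag{5}$$

Write $g=\nabla\log\chi$, so that $g(S)=S^{-1}$ for an SDP. We start from

$$S(0)=C,\qquad X(0)=\mu(0)g(C),\qquad 2\beta^2\,\mathrm{OPT}\le\mu(0)\le\Gamma^{O(1)}\mathrm{OPT},\tag{6}$$

and stop as soon as $16d\mu(t)\le\epsilon\operatorname{val}(S(t))$.

The first line of (5) is the Physarum rule, run from a large infeasible point. The flow, however, responds exponentially to the potential. So (5) differs from the dynamic of [5], and we make no claim about the conjectures posed there.

## 3 The Update Problem

This section shows how to compute the point $Z$ in (5). We first diagonalize, then derive the conductance, and finally solve (4) through update problems. Throughout, $S$ is a fixed interior point of $K$, and

$$|Z|^2=\sum_i\lambda_i(Z)^2,\qquad\|Z\|=\max_i|\lambda_i(Z)|\le|Z|.$$

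The first expression is the quadratic form of $G_S=-\nabla^2\log\chi(S)$, which is positive definite by (CC.1). The second is the norm with unit ball $\{-S\preceq Z\preceq S\}$.

### 3.1 Diagonalization

The whole program need not have a matrix representation, but any three directions do. The Helton–Vinnikov theorem [27], in the form given in [28], states that for all $Z,Y\in\mathcal V$ there are real symmetric $d\times d$ matrices $\mathbf Z,\mathbf Y$ with

$$\chi(xS+yZ+zY)=\chi(S)\det(xI+y\mathbf Z+z\mathbf Y).\tag{7}$$

Let $\psi=\Psi'$ be real analytic on an open interval containing the eigenvalues of $Z$. The function $\sum_i\Psi(\lambda_i(\cdot))$ is analytic near $Z$, since it is a contour integral of $\Psi(t)\,\partial_t\log\chi(tS-\cdot)$. We denote its gradient at $Z$ by $\psi[Z]\in\mathcal V^*$. This is linear in $\psi$. In this notation,

$$Q=\mu\,w[Z^*],\qquad w(z)=e^{1-z}-\alpha z.$$

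**Lemma 3.1.**

*(i) $\langle\psi[Z],Z\rangle=\sum_i\lambda_i\psi(\lambda_i)$. If $\psi\ge0$ at the eigenvalues of $Z$, then $\psi[Z]\in K^*$.*

*(ii) For $\psi=1$ we have $\psi[Z]=g(S)$. For $\psi(z)=1/(1-h+hz)$ we have $\psi[Z]=g((1-h)S+hZ)$, provided this point is interior to $K$.*

*(iii) If $S'\succeq aS$ with $a>0$, then $g(S')\preceq g(S)/a$.*

*Proof.* By (7), $\langle\psi[Z],Y\rangle=\operatorname{tr}(\psi(\mathbf Z)\mathbf Y)$, and $Y\in K$ means $\mathbf Y\succeq0$. This gives (i).

For (ii), the case $\psi=1$ follows from $\langle g(S),Y\rang=\operatorname{tr}\mathbf Y$. For the other case, differentiate the identity $\log\chi((1-h)S+hZ)=\log\chi(S)+\sum_i\log(1-h+h\lambda_i)$.

For (iii), apply (7) with $Z=S'$ and $Y\in K$. Then $\langle g(S'),Y\rangle=\operatorname{tr}(\mathbf Z^{-1}\mathbf Y)\le\operatorname{tr}(\mathbf Y)/a$. $\square$

### 3.2 The Conductance

The conductance of [5] uses the matrix product, which $\mathcal V$ lacks. We use instead the Hessian form $q_Z(Y)=\nabla^2F(Z)[Y,Y]$.

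We need Stahl's theorem [29], formerly the Bessis–Moussa–Villani conjecture. It states that for symmetric matrices $\mathbf A,\mathbf Y$ there is a finite positive measure $\nu$ on $[\lambda_{\min}(\mathbf Y),\lambda_{\max}(\mathbf Y)]$ with

$$\operatorname{tr}e^{\mathbf A-t\mathbf Y}=\int e^{-ts}\,d\nu(s).$$

It is usually stated for $\mathbf Y\succeq0$. Adding a multiple of $I$ gives the general case.

**Lemma 3.2.** *The function $F$ is convex, and $q_Z(Y)\le\|Y\|^2F(Z)$. The remainder $\Delta=F(Z+Y)-F(Z)-\langle\nabla F(Z),Y\rangle$ satisfies*

$$\Delta\ge\frac{q_Z(Y)}{2+\|Y\|}\quad\text{for all }Y,\qquad\Delta\le q_Z(Y)\quad\text{if }\|Y\|\le1.$$

*Proof.* By (7) and Stahl's theorem, $F(Z+tY)=\int e^{-ts}d\nu(s)$, with $|s|\le\|Y\|$ on the support of $\nu$. Hence

$$F(Z)=\int d\nu,\qquad q_Z(Y)=\int s^2d\nu,\qquad\Delta=\int(e^{-s}-1+s)\,d\nu.$$

Now $e^{-s}-1+s\ge s^2/(2+|s|)$ for all $s$, and $e^{-s}-1+s\le s^2$ for $|s|\le1$. $\square$

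The lemma concerns one line at a time, which is what (7) allows. The method below therefore avoids comparing Hessians at different points.

### 3.3 Computing the Flow

Call $(S,\mu)$ **regular** if $S$ is feasible, $S\succeq\delta C$ and $\ell(S)\le4d\mu$. We assume this for the rest of the section. Then $f(Z^*)\le f(S)\le6d$.

**Lemma 3.3.** *If $Z\in C+\mathcal L$ and $f(Z)\le11d\Lambda$, then all $\lambda_i(Z)$ lie in $[-\Lambda,H]$, and $f(Z)\ge-4d\Lambda$.*

*Proof.* Let $s=\max\{0,-\lambda_{\min}(Z)\}$. The point $(Z+sS)/(1+s)$ is feasible, so $\ell(Z)\ge-s\,\ell(S)\ge-4d\mu s$.

If $s\ge\Lambda$, this gives $e^{1+s}\le11d\Lambda+4ds\le15ds$. That is impossible, because $e^{s/2}\ge d$ and $e^{1+s/2}>15s$. So $s<\Lambda$, which gives both lower bounds. Finally, (CC.3) gives $Z\preceq(1+s)\beta C\preceq HS$. $\square$

Put

$$\Phi_0=10d\Lambda,\qquad\tau=\min\Big\{\frac1{8H},\Big(\frac{\alpha}{128\,\Phi_0}\Big)^{1/3}\Big\},$$

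and define the quadratic model

$$m_Z(Y)=\frac{\ell(Y)}\mu+F(Z)+\langle\nabla F(Z),Y-Z\rangle+\tau\,q_Z(Y-Z)+\frac\alpha2|Y|^2.$$

**Algorithm 1: Minimize $f$**

Start with $Z=U=S$. Repeat the following $\lceil\tau^{-1}\ln(4\Phi_0/(\alpha\xi^2))\rceil$ times, then return $Z$.

1. If $\|U\|>1/(4\tau)$, take a subgradient $\sigma$ of $\|\cdot\|$ at $U$ and set $U\leftarrow U-G_S^{-1}\sigma/(8\tau)$.
2. Otherwise compute
$$Y=\underset{Y\in C+\mathcal L}{\operatorname{argmin}}\Big\{m_Z(Y)+\frac{\alpha(1-\tau)}{2\tau}|Y-U|^2\Big\}.\tag{8}$$
With $\theta=\min\{1,1/(\tau\|Y-Z\|)\}$, set $Z\leftarrow Z+\theta\tau(Y-Z)$ and $U\leftarrow U+\theta(Y-U)$.

The auxiliary point $U$ need not lie in $C+\mathcal L$. In (8), $Y-Z$ is the potential of one update problem, with

$$G=2\tau\nabla^2F(Z)+\frac\alpha\tau G_S,\qquad R=-\nabla f(Z)-\frac{\alpha(1-\tau)}\tau G_S(Z-U).\tag{9}$$

**Lemma 3.4.** *Each iteration multiplies the work function*

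$$\Phi=f(Z)-f(Z^*)+\frac\alpha2|U-Z^*|^2$$

*by at most $1-\tau$. The output satisfies $|Z-Z^*|\le\xi$.*

*Proof.* The function $f$ is $\alpha$-strongly convex. So initially $\Phi\le2(f(S)-f(Z^*))\le12d+8d\Lambda\le\Phi_0$. While $\Phi\le\Phi_0$, Lemma 3.3 gives $\|Z\|,\|Z^*\|\le H\le1/(8\tau)$. It suffices to show that each iteration either multiplies $\Phi$ by at most $1-\tau$, or lowers it by at least $\alpha/(128\tau^2)\ge\tau\Phi_0$.

In case 1, we have $|G_S^{-1}\sigma|\le1$ and $\langle\sigma,U-Z^*\rangle\ge\|U\|-H\ge1/(8\tau)$. So $|U-Z^*|^2$ drops by at least $1/(64\tau^2)$, as required.

In case 2, Lemma 3.2 and $\tau\le1/(2+2H)$ give $m_Z(Z^*)\le f(Z^*)$. The objective in (8) is $(\alpha/\tau)$-strongly convex. Comparing $Y$ with $Z^*$ and multiplying by $\tau$ gives

$$\tau\big(m_Z(Y)-f(Z^*)\big)+\frac\alpha2|Y-Z^*|^2\le\frac{\alpha(1-\tau)}2\big(|U-Z^*|^2-|Y-U|^2\big).\tag{10}$$

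Let primes denote the new values. Since $\theta\tau\|Y-Z\|\le1$, Lemma 3.2 and convexity give

$$\begin{aligned}f(Z')&\le(1-\theta\tau)f(Z)+\theta\tau\,m_Z(Y),\\ |U'-Z^*|^2&\le(1-\theta)|U-Z^*|^2+\theta|Y-Z^*|^2.\end{aligned}$$

Together with (10), these yield

$$\Phi'\le(1-\theta\tau)\Phi-\frac{\theta\alpha(1-\tau)}2|Y-U|^2.$$

If $\theta=1$, we are done. If $\theta<1$, then $\|Y-Z\|=1/(\theta\tau)$, while $\|U-Z\|\le1/(2\tau)$. Hence $|Y-U|\ge1/(2\theta\tau)$, and $\Phi$ drops by at least $\alpha/(16\tau^2)$.

At the end, $\frac\alpha2|Z-Z^*|^2\le\Phi\le\alpha\xi^2/4$. $\square$

The cube root comes from this balance. A step either gains a fraction $\tau$ of the work function, or gains an absolute amount of order $\alpha/\tau^2$.

## 4 Feasibility of $X(t)$ and $S(t)$

We now show that $X(t)$ stays above $\mu(t)g(S(t))$. Lemma 3.1 reduces this to a scalar inequality.

**Lemma 4.1.** *For $z\in[-\Lambda,H]$ we have $1-h+hz\ge\frac12$ and*

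$$(1-h+h\,w(z))(1-h+hz)\ge1-h/4.$$

*Proof.* The first claim follows from $h(1+\Lambda)\le\frac12$. For the second, note that $h,\alpha\le\frac1{32}$. If $z\ge4$, then $w(z)\ge-1$, so the product is at least $(1-2h)(1+3h)\ge1$.

Now let $y=z-1\le3$. The term $-\alpha z$ in $w$ lowers the product by at most $8h\alpha\le h/4$. Without that term, the product equals

$$1+h\big(e^{-y}-1+y-hy(1-e^{-y})\big).$$

We check that the bracket is non-negative. For $-2\le y\le3$, we have $e^{-y}-1+y\ge y^2/5$ and $y(1-e^{-y})\le4y^2$. For $y=-u<-2$, we have $hu\le\frac12$, so the bracket is at least $(e^u-1)/2-u\ge0$. $\square$

**Lemma 4.2.** *Suppose $(S(t),\mu(t))$ is regular and $X(t)\succeq\mu(t)g(S(t))$. Then $S(t+1)$ is feasible, $S(t+1)\succeq\delta C$, and $X(t+1)\succeq\mu(t+1)g(S(t+1))$.*

*Proof.* Omit the argument $t$, and put $\bar S=(1-h)S+hZ^*$. Lemmas 3.3 and 4.1 give $\bar S\succeq S/2$. Therefore

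$$(1-h)S+hZ\succeq\bar S-h\xi S\succeq(1-\delta)\bar S,\qquad S(t+1)\succeq(1-\delta)^2\bar S+\delta C.$$

This proves the first two claims. Let $\psi=1-h+hw$. By Lemmas 3.1 and 4.1,

$$X(t+1)\succeq\mu\,\psi[Z^*]\succeq\mu(1-h/4)\,g(\bar S)\succeq\mu(1-h/4)(1-\delta)^2g(S(t+1)).$$

Since $\delta\le h/8$, the last coefficient is at least $\mu(1-h/2)$. $\square$

## 5 Convergence of the Dynamic

The starting point contributes to $X(t)$ with weight $\rho(t)=(1-h)^t$. We remove this contribution and define a duality gap:

$$\begin{aligned}\tilde X(t)&=X(t)-\rho(t)X(0),\\ e(t)&=\langle\tilde X(t),C\rangle-(1-\rho(t))\mathrm{OPT},\\ \gamma(t)&=e(t)+\ell(S(t)).\end{aligned}$$

By (5), $\tilde X(t)$ agrees with $(1-\rho(t))B$ on $\mathcal L$.

**Lemma 5.1.** *Up to and including the stopping time, $(S(t),\mu(t))$ is regular, $X(t)\succeq\mu(t)g(S(t))$, and $\gamma(t)\le4d\mu(t)$. Moreover,*

$$\mu(t)\le\frac{\mu(0)}{2\beta}\quad\Longrightarrow\quad\tilde X(t)\succeq\frac{\mu(t)}{2\beta}\,g(C).\tag{11}$$

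*Proof.* All claims hold at time $0$ by (6). Assume they hold at time $t$ and the dynamic does not stop there. Then

$$\mathrm{OPT}=\operatorname{val}(S)+\ell(S)\le20d\mu/\epsilon,\tag{12}$$

so $\delta\,\mathrm{OPT}\le hd\mu/4$. Lemma 4.2 applies. It remains to bound $\gamma$, prove (11), and bound $\ell$.

The point $S+(Z^*-Z)/\xi$ is feasible, so $\ell(Z)\le\ell(Z^*)+\xi\ell(S)\le\ell(Z^*)+d\mu/4$. Since $Q$ is linearly feasible, Lemma 3.1(i) gives

$$\langle Q,C\rangle-\mathrm{OPT}+\ell(Z^*)=\langle Q,Z^*\rangle\le\mu\sum_i\lambda_ie^{1-\lambda_i}\le d\mu.$$

Inserting these bounds into (5),

$$\gamma(t+1)\le(1-h)\gamma(t)+\tfrac54hd\mu+\delta\,\mathrm{OPT}\le(4-\tfrac52h)\,d\mu\le4d\mu(t+1).$$

Now let all quantities refer to time $t+1$. We have $\rho\le(\mu/\mu(0))^2$. Also $g(S)\succeq g(C)/\beta$, by (CC.3) and Lemma 3.1(iii). Thus

$$\tilde X\succeq\Big(\frac\mu\beta-\frac{\mu^2}{\mu(0)}\Big)g(C),$$

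which proves (11).

If $\mu\le\mu(0)/(2\beta)$, then $\tilde X\in K^*$. Weak duality gives $e\ge0$, so $\ell(S)\le\gamma\le4d\mu$. Otherwise (2) and (6) give $\ell(S)\le\beta\,\mathrm{OPT}\le\mu$. In both cases the new state is regular. $\square$

**Corollary 5.2.** *The dynamic stops after $O(\Lambda^2)$ epochs, with $\mu\ge\epsilon\,\mathrm{OPT}/(40d)$. At that time $S$ and $\bar X=\tilde X/(1-\rho)$ are feasible, the conclusion of (11) holds, and*

$$\langle\bar X,C\rangle-\operatorname{val}(S)\le8d\mu\le\tfrac\epsilon2\operatorname{val}(S).$$

*Proof.* Inequality (12) holds in every epoch that is run. Together with (6), it bounds both the number of epochs and the final $\mu$.

At the stopping time, $\mu\le\mathrm{OPT}\le\mu(0)/(2\beta)$. So (11) applies, $e\ge0$ and $\rho\le\frac12$. The gap equals $e/(1-\rho)+\ell(S)$, which is at most $2\gamma$. $\square$

## 6 Augmentation

Condition (CC.3) can be enforced by doubling the degree. Given $\beta\ge2$, define the **augmented program** on $\mathcal V\times\mathcal V$ by

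$$\bar\chi(Z,Z')=\chi(Z)\chi(Z'),\qquad\bar C=(C,C),\qquad\bar A_i=\Big(A_i,-\frac{A_i}{\beta-1}\Big),\qquad\bar B=(B,0).$$

A slack $S$ of (1) corresponds to the slack $\big(S,(\beta C-S)/(\beta-1)\big)$, which has the same value. This slack is feasible exactly when $0\preceq S\preceq\beta C$, and its second block is then at most $2C$. So the augmented program has width at most $\beta$, and we obtain the following.

**Corollary 6.1.** *Assume (CC.1) and (CC.2), and suppose some optimal slack satisfies $S^*\preceq\beta C$. Then a feasible slack with relative error $\epsilon$ can be found with the number of exact update problems stated in Theorem 2.1.*

For $\beta=2$, the augmented program maximizes $b^Tp$ subject to $-C\preceq\sum_ip_iA_i\preceq C$. Hence the spectral norm of any hyperbolic polynomial with a pointed cone can be minimized over an affine space, to relative error $\epsilon$, with $\tilde O((d/\epsilon)^{1/3}+1/\epsilon)$ update problems.

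## 7 Algorithm and Lower Bound

We first assemble the solver. We then construct two random programs with different optima, and show that few update problems cannot tell them apart.

### 7.1 The Solver

**Algorithm 2: Physarum solver for hyperbolic programs**

1. Solve (3) with $G=G_C$ and $R=B$. Let $E=|P|_{G_C}$ and $\mu(0)=4\beta^3\sqrt d\,E$. Initialize as in (6).
2. While $16d\mu>\epsilon\operatorname{val}(S)$:
   - Compute $Z$ by Algorithm 1.
   - Solve (3) with $G=G_S$ and $R=B-\mu w[Z]$, and put $\hat Q=\mu w[Z]+G_SP$.
   - Apply (5) with $\hat Q$ in place of $Q$.
3. Return $S$ and $(X-\rho X(0))/(1-\rho)$.

The algorithm accesses $\mathcal L$ only through update problems.

*Proof of Theorem 2.1.* The number $E$ is the maximum of $\langle B,P\rangle$ over $P\in\mathcal L$ with $|P|_{G_C}\le1$. Every such $P$ gives a feasible slack $C-P$, and every feasible slack has $|P|_{G_C}\le\beta\sqrt d$. So $E\le\mathrm{OPT}\le\beta\sqrt d\,E$. This gives (6), even if $E$ is known only within a factor of two.

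There are $O(\Lambda^2)$ epochs, each with $O(\Lambda/\tau)$ update problems. Since $H=640\Lambda^2\beta/\epsilon$, we have $1/\tau=O(\Lambda\Gamma^{1/3}+\Lambda^2\beta/\epsilon)$. This gives the stated count.

(i) The sequence $S(t)$ does not depend on $X(t)$, so we only need to compare $\hat Q$ with $Q$. In the dual norm $|\cdot|_*$, the flow $\hat Q$ is the projection of $\mu w[Z]$ onto the linearly feasible points, among which is $Q$. By Lemmas 3.2 and 3.3,

$$|\hat Q-Q|_*\le\mu\,|w[Z]-w[Z^*]|_*\le\mu\,(de^{1+\Lambda}+\alpha)\,\xi.$$

For $Y\in K$ we have $|Y|\le\langle g(S),Y\rangle\le\langle g(C),Y\rangle/\delta$. The accumulated error in $\tilde X$ therefore lies between $\pm\mu(0)\Gamma^{O(1)}\xi\,g(C)$.

The final $\mu$ is at least $\mu(0)\Gamma^{-O(1)}$. So for large $c_0$ the error lies between $\pm\mu g(C)/(2\beta)$, and by (11) the output is feasible. Since $\langle g(C),C\rangle=d$, the gap in Corollary 5.2 grows by at most $d\mu$. It stays below $\epsilon\operatorname{val}(S)$.

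(ii) The first solve determines $E$ up to $\eta\kappa\,\mathrm{OPT}\le E/2$. In (9), we have $G\succeq\alpha G_S$ as quadratic forms, and $|R|_*\le\kappa\Gamma^{O(1)}$. The latter bound uses $S\preceq\beta C$, inequality (12), Lemma 3.3 and $\|U\|\le1/(4\tau)$.

Thus $|Y-Z^*|\le\kappa\Gamma^{O(1)}$, and the returned point $\hat Y\in C+\mathcal L$ satisfies $|\hat Y-Y|_G\le\eta\kappa\Gamma^{O(1)}$. Its objective value in (8) exceeds the minimum by $\frac12|\hat Y-Y|_G^2$. Hence (10) holds for $\hat Y$ with an additive error $\zeta=\eta\kappa^2\Gamma^{O(1)}$.

The proof of Lemma 3.4 now gives $\Phi'\le(1-\tau)\Phi+\zeta$. For large $c$ we have $\zeta\le\tau\alpha\xi^2/4$. Then $\Phi$ stays at most $\Phi_0$, and again $|Z-Z^*|\le\xi$. Corollary 5.2 applies, with the exact flows $Q$ used only in the analysis. $\square$

### 7.2 The Hard Instances

Let $k=\lfloor d/2\rfloor\ge2$, and let $\mathbb S$ be the space of symmetric $D\times D$ matrices. We let $D\to\infty$ with all other parameters fixed.

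Let $\chi_k(Z)=e_k(Z)$ be the $k$th elementary symmetric polynomial of the ordinary eigenvalues of $Z$. It is hyperbolic in direction $I$. Its cone $K_k$ contains the positive semi-definite matrices, and its interior is $\{e_1,\dots,e_k>0\}$ [9]. Below, $\succeq$ refers to $K_k$.

**Lemma 7.1.**

*(i) If $Z\in\operatorname{int}K_k$, then $|Z|_F\le\operatorname{tr}Z$, and $u^TZu\ge-|u|^2\operatorname{tr}Z/(k-1)$ for all $u\in\mathbb R^D$. In particular, $K_k$ is pointed.*

*(ii) For large $D$, every orthogonal projection $\Pi$ of rank at most $k$ satisfies $D\Pi\preceq4kI$.*

*Proof.* (i) The first inequality follows from $e_1,e_2>0$. Write the ordinary eigenvalues as $(x_1,x')$, where $x_1$ is the smallest. For $j\le k$, the derivative $\partial e_j/\partial x_1=e_{j-1}(x')$ is positive, because $\nabla\log e_j$ is positive on the non-zero elements of $K_j$ that are positive semi-definite. Newton's inequalities then give $e_k(x')/e_{k-1}(x')\le e_1(x')/k$. From $e_k(x')+x_1e_{k-1}(x')>0$ we get $x_1>-(\operatorname{tr}Z-x_1)/k$, which is the claim.

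(ii) We may assume the rank is $k$. As $D\to\infty$,

$$\chi_k\Big(\frac sDI-\Pi\Big)=\sum_i\binom ki\binom{D-k}i\Big(\frac sD-1\Big)^{k-i}\Big(\frac sD\Big)^i\longrightarrow\sum_i\binom ki\frac{(-1)^{k-i}s^i}{i!}.$$

The limit is the $k$th Laguerre polynomial up to sign. Its roots are at most $4k-2$, by Gershgorin's theorem applied to its three-term recurrence. $\square$

Let $T=\lfloor c\min\{(d\beta/\epsilon)^{1/3},\sqrt d\}\rfloor$. We may assume $T\ge1$. Put

$$s=\lceil1024\,\epsilon T/\beta\rceil\le33T,\qquad\omega=\frac k{4T}.$$

For a small enough absolute constant $c$ we have $k\ge33T^2s$. Hence

$$Ts^2\le k,\qquad\omega\ge8Ts.\tag{13}$$

A **needle** is the traceless matrix $n(u)=uu^T-|u|^2I/D$, where $u$ is a standard Gaussian vector. It has mean zero and covariance $2\,\mathrm{Id}$ on the space $\mathbb S_0$ of traceless matrices.

For each level $t\in[T]$, let $N_t$ be a needle, and let $M_t$ be $1/s$ times a sum of $s^2$ needles. All needles are independent. Define

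$$\begin{aligned}a_1&=\omega I+M_1-N_1,\\ a_t&=M_{t-1}+N_{t-1}+M_t-N_t\qquad(2\le t\le T),\\ a_{T+1}&=M_T+N_T.\end{aligned}$$

We also draw $T$ groups of independent standard Gaussian elements of $\mathbb S_0$, called **noise**. Group $t$ has an independent random size, uniform in $\{1,\dots,n_t\}$, where $n_t=\lceil D^{2-t/(4T)}\rceil$. Let $L_t$ be the span of $a_1,\dots,a_t$ and the first $t$ groups. Put

$$L^-=L_T,\qquad L^+=L_T+\mathbb Ra_{T+1}.$$

Let $\epsilon'=8\epsilon\le\frac12$, and define the linear bijection $\iota(Z)=(\operatorname{tr}Z/D)I-\epsilon'Z$. Consider program (1) with

$$\chi=\chi_k,\qquad C=I,\qquad\mathcal L=\iota(L^\pm),\qquad\langle B,\iota(Z)\rangle=\operatorname{tr}Z/D.$$

Our two instances are its augmentations from Section 6. They have degree $2k\le d$, satisfy (CC.1) to (CC.3), and have optima

$$\mathrm{OPT}^\pm=\max\{\operatorname{tr}Z/D : Z\in L^\pm,\ -(\beta-1)I\preceq\iota(Z)\preceq I\}.$$

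**Lemma 7.2.** *With probability $1-o(1)$, we have $\mathrm{OPT}^+\ge1+4\epsilon$ and $\mathrm{OPT}^-\le1$, and both instances have $\kappa=O(d)$.*

*Proof.* The finitely many vectors $u/\sqrt D$ are asymptotically orthonormal, in probability. So are the matrices $M_t/D$ and $N_t/D$.

The space $L^+$ contains $W=\sum_ta_t=\omega I+2\sum_tM_t$. By (13) and Lemma 7.1(ii),

$$\tfrac12I\preceq W/\omega\preceq\Big(1+\frac{12k}{s\omega}\Big)I=\Big(1+\frac{48T}s\Big)I.$$

Take $Z=W/(\omega(1-\epsilon'/2))$. Then $\iota(Z)\preceq I$ and $\iota(Z)\succeq-(64\epsilon'T/s)I\succeq-(\beta-1)I$. Its value is $1/(1-\epsilon'/2)\ge1+4\epsilon$.

Now suppose $\mathrm{OPT}^->1$, and let $Z$ attain it. Then

$$\epsilon'Z=(I-\iota(Z))+(\mathrm{OPT}^--1)I$$

is interior to $K_k$. After rescaling, $Z=\sum_{t\le T}c_ta_t+\text{noise}$ with $c_1=1$. Put $c_{T+1}=0$.

The noise spans a random subspace of dimension $o(D^2)$, so it is asymptotically orthogonal to all $M_t$ and $N_t$. Also $|Z|_F\le\operatorname{tr}Z=\omega D$. Therefore, uniformly over such $Z$,

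$$\operatorname{tr}(N_tZ)/D^2=c_{t+1}-c_t+o(1).$$

By Lemma 7.1(i), the left side is at least $-\omega/(k-1)-o(1)\ge-1/(2T)-o(1)$. Summing over $t$ gives $-1\ge-\frac12-o(1)$, a contradiction.

Finally, Lemma 7.1(ii) shows that $\iota(a_1/\omega)$ lies between $\pm O(T)I$. Scaling it gives $\mathrm{OPT}^\pm=\Omega(1/T)$. Since $|\langle B,P\rangle|\le2$ whenever $-I\preceq P\preceq I$, we may take $\kappa=O(T)$. $\square$

### 7.3 Answering the Update Problems

We show that the $t$th update problem can be answered from $L_t$ alone. An ill-conditioned conductance can make the later $a_i$ useful for reducing the energy. The next lemma shows that fresh noise is then equally useful.

**Lemma 7.3.** *Fix $l$ and $c_1$. Let $y_0,\dots,y_l$ be random elements of $\mathbb S_0$ such that, for every symmetric operator $A$ on $\mathbb S_0$,*

$$\mathbb E\langle y_i,Ay_{i'}\rangle=\delta_{ii'}\operatorname{tr}A,\qquad\operatorname{Var}\langle y_i,Ay_{i'}\rangle\le c_1D\,|A|_F^2.\tag{14}$$

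*Let $g_1,\dots,g_n$ be standard Gaussian elements of $\mathbb S_0$, independent of each other and of the $y_i$, where $n=\lceil D^{3/2}\rceil$. Let $J$ be a linear map from $\mathbb S_0$ to a Euclidean space, and let $r,p$ be vectors of that space with $|r|\le1$. Then, uniformly in $J,r,p$,*

$$\begin{aligned}&\mathbb E\operatorname{dist}^2\big(r,\operatorname{span}(p+Jy_0,Jg_1,\dots,Jg_n)\big)\\&\qquad\le\mathbb E\operatorname{dist}^2\big(r,\operatorname{span}(p+Jy_0,Jy_1,\dots,Jy_l)\big)+o(1).\end{aligned}$$

*Proof.* All estimates below hold in probability, uniformly in $J,r,p$. This suffices because both distances are at most $1$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $J^*J$, and put

$$j=\lceil D^{5/4}\rceil,\qquad\sigma=\sigma_j,\qquad\Sigma=j\sigma+\sum_{i>j}\sigma_i.$$

Call the first $j$ eigendirections the head, and the rest the tail. Split the target space into the image of the head and its orthogonal complement. A subscript $2$ denotes the component in that complement.

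Let $x\in\mathbb R^{l+1}$ attain the distance on the right side of the claim. Write

$$v=\sum_{i\ge1}x_iy_i,\qquad z=r-x_0p-x_0Jy_0-Jv,\qquad|z|\le1.$$

*The coefficients are bounded.* We claim $|x|^2\Sigma=O(1)$, and may assume $\Sigma>0$. Let $\Pi$ be the projection onto $\{r,p\}^\perp$. Obtain $A$ from $J^*\Pi J$ by capping its eigenvalues at $\sigma$. By interlacing, $\operatorname{tr}A\ge\Sigma-2\sigma\ge\Sigma/2$. Hence

$$|A|_F^2\le\sigma\operatorname{tr}A\le2(\operatorname{tr}A)^2/j.$$

Since $D/j\to0$, (14) shows that the matrix $(\langle y_i,Ay_{i'}\rangle)$ equals $(\operatorname{tr}A)(I+o(1))$. Its quadratic form at $x$ is at most $|\Pi z|^2\le1$. The claim follows.

*The tail of $v$ does not help.* We have $\operatorname{tr}J_2^*J_2\le\Sigma$ and $|J_2^*J_2|_F^2\le\Sigma^2/j$. So (14) gives

$$\langle x_0J_2y_0,J_2v\rangle=o(1),\qquad|J_2(x_0y_0+v)|=O(1).$$

In particular, $r_2-x_0p_2$ has norm $O(1)$. It lies in the fixed space $\operatorname{span}(r_2,p_2)$. The projection of each $J_2y_i$ onto that space has mean square at most $2\sigma\le2\Sigma/j$. Thus $\langle r_2-x_0p_2,J_2v\rangle=o(1)$.

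For $z'=r_2-x_0p_2-x_0J_2y_0$, we conclude that

$$|z_2|^2=|z'-J_2v|^2\ge|z'|^2-o(1).$$

*The noise reproduces the head of $v$.* The heads of the $g_i$ form a $j\times n$ Gaussian matrix. Its smallest singular value is at least $\sqrt n/2$ with probability $1-o(1)$. The head of $v$ has squared norm $O(j|x|^2)$. So the shortest $\phi\in\mathbb R^n$ for which $\hat v=\sum_i\phi_ig_i$ has the same head as $v$ satisfies $|\phi|^2=O(j|x|^2/n)$.

The tails of the $g_i$ are independent of $\phi$. Hence $|J_2\hat v|^2=O(\Sigma|\phi|^2)=O(j/n)=o(1)$.

Replacing $v$ by $\hat v$ leaves the first component of $z$ unchanged, and turns the second into $z'-J_2\hat v$. The new squared residual is therefore at most $|z|^2+o(1)$. $\square$

*Proof of Theorem 2.2.* We first check (14) for suitable constant multiples of

$$M_t-N_t,\ a_{t+1},\ \dots,\ a_{T+1}.$$

These are combinations of finitely many independent needles, with mutually orthogonal coefficient vectors. This gives the means.

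For two independent needles, $\langle n(u),An(u')\rangle$ has variance $4|A|_F^2$. The function $u\mapsto\langle n(u),An(u)\rangle$ has gradient $4\,(An(u))\,u$. By the Gaussian Poincaré inequality, its variance is at most

$$16\,\mathbb E\big[|An(u)|_F^2\,|u|^2\big]=O(D|A|_F^2).$$

The last step uses Cauchy–Schwarz and the equivalence of moments for Gaussian polynomials of bounded degree. This proves (14).

Now run an algorithm that poses at most $T$ update problems. Identify $\mathbb S$ with its image in the augmented space under $Z\mapsto(\iota(Z),-\iota(Z)/(\beta-1))$. Answer the $t$th problem $(G,R)$ with the $G$-projection of $r=G^{-1}R$ onto $L_t$. By scaling, we may assume $|r|_G\le1$.

This problem depends only on the algorithm's coins and on the levels and noise groups before $t$. Condition on these. List the remaining noise in order as the start of an infinite independent Gaussian sequence $g_1,g_2,\dots$. With distances in the $G$-norm, define

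$$\begin{aligned}\Psi(i)&=\mathbb E\operatorname{dist}^2\big(r,\ L_{t-1}+\operatorname{span}(a_t,g_1,\dots,g_i)\big),\\ \Psi^+(i)&=\mathbb E\operatorname{dist}^2\big(r,\ L_{t-1}+\operatorname{span}(a_t,\dots,a_{T+1},g_1,\dots,g_i)\big).\end{aligned}$$

Both functions are non-increasing, with values in $[0,1]$.

Apply Lemma 7.3 conditionally on $g_1,\dots,g_i$, in the quotient by $L_{t-1}+\operatorname{span}(g_1,\dots,g_i)$. Take for $p$ the known part $a_t-(M_t-N_t)$, scaled like $y_0$. This gives $\Psi^+(i)\ge\Psi(i+n)-o(1)$, uniformly in $i$ and in the problem posed.

The groups after $t$ contain at most $n'=n_{t+1}+\dots+n_T$ elements. We average over the size of group $t$, and the sum telescopes:

$$\begin{aligned}\mathbb E\big[\operatorname{dist}^2(r,L_t)-\operatorname{dist}^2(r,L^+)\big]&\le\frac1{n_t}\sum_{i=1}^{n_t}\big(\Psi(i)-\Psi(i+n'+n)\big)+o(1)\\&\le\frac{n'+n}{n_t}+o(1)=o(1).\end{aligned}$$

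We have $L_t\subseteq L^-\subseteq L^+$. By Pythagoras' theorem and Markov's inequality, with probability $1-o(1)$ all $T$ answers are $\eta$-accurate for both instances. Whenever an answer fails to be accurate for the actual instance, replace it by the exact answer. The answers are then always valid, and the two runs still coincide with probability $1-o(1)$.

By Lemma 7.2, with probability $1-o(1)$ no number $v$ is a correct output for both instances. The two success probabilities therefore sum to at most $1+o(1)$. For large $D$, chosen independently of the algorithm, they cannot both be at least $2/3$. $\square$
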